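# Learning bounded-frequency pattern languages using queries, with erasing variables that have three free letters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let kμΠ be the set of patterns in which no variable occurs more than k times. Matsumoto and Shinohara proved that, for fixed k, these patterns are exactly identifiable in polynomial time from one positive example and membership queries, provided that no variable is replaced by the empty string. We extend their theorem to patterns that also contain *erasing* variables, which may be replaced by the empty string. We require that no erasing variable is adjacent to a non-erasing one, and that each erasing variable has three *free* letters, that is, letters other than the constants delimiting the blocks in which it occurs. The resulting class contains kμΠ over every alphabet with at least two letters. Over 2k+3 or more letters, it also contains all erasing patterns with at most k occurrences of each variable. The learner needs no bound on the length n of the target. If a bound is given, two free letters suffice, and an example w leads to identification with |w|^{k+1} + O(n^{k+1} log n) queries. Without such a bound, identification is impossible in general if the two kinds of variables may be adjacent, or if only two letters are free.

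## 1 Introduction

This paper concerns exact identification of pattern languages by queries [2]. A pattern is a string of constants and variables, and its language is obtained by substituting constant strings for the variables. There are two standard conventions. Angluin [1] admits only nonempty strings, whereas Shinohara [13] also admits the empty string, which gives the *erasing* pattern languages.

Polynomially many membership queries do not suffice to find a first positive example [2], so Marron [7] studied learners that are handed one. In this setting Matsumoto and Shinohara [8, Theorem 3] proved the following. If each variable of a non-erasing pattern π occurs at most k times, then π is identified from any positive example w with |w|^{k+1} + |π|^k membership queries in O(|w|^{k+2}) time. Their learner shrinks w to a shortest example and reads the pattern from the strings of that length.

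Erasing variables leave no trace in a shortest example, and |w| does not bound their number. Nessel and Lange [10] carried query learning results over to erasing patterns in the case k = 1. For larger k, the closest work we know is that of Gao [4] on teaching sets, whose size is a lower bound on the number of examples and queries a learner needs. Gao obtained teaching sets of exponential size when the alphabet is infinite, or when all variables occur exactly k times. For k = 4 over two letters, Gao showed that a finite teaching set need not exist. The general case over finite alphabets was left unresolved.

We show that the theorem of [8] extends, still in polynomial time for fixed k, to patterns with both kinds of variables, provided that each erasing variable has three free letters (Definition 1). This condition is vacuous for non-erasing patterns, so the theorem of [8] is a special case, with the same bounds and over every alphabet. The condition is automatic for erasing patterns over at least 2k+3 letters. The improvement lies in the class learned; we do not lower the number of queries for kμΠ itself.

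The combinatorial core is that variables inserted into a pattern can be absorbed by their neighbours whenever every four of them can (Lemma 4). The corresponding reduction in [4, Lemmas 18 and 19] retains a number of variables that grows with the pattern.

Several tools come from earlier work. Lemma 1 is the argument of [8]. The codes in Lemma 3 follow Jiang et al. [6] and Ohlebusch and Ukkonen [11], and avoiding neighbouring constants is familiar from regular patterns [5]. Section 4 uses Reidenbach's idea of isolating a variable by a third letter [12], and Lemma 9 is a variant of the ambiguity arguments in [3, 12].

Section 3 gives a learner that knows a bound on the length of the target. Section 4 removes this knowledge and proves the main theorem. Section 5 reduces the number of queries when a bound is known, and Section 6 examines the assumptions.

## 2 Preliminaries

Let Σ be a fixed finite set of at least two *letters*, and let ε be the empty string. Let X and Y be disjoint infinite sets of *non-erasing* and *erasing* variables. A *pattern* is a string over Σ ∪ X ∪ Y. A *substitution* is a homomorphism that fixes the letters, maps X into Σ⁺, and maps Y into Σ\*. The language L(π) consists of the images of π under substitutions. An *erasing pattern* has no variable from X. The i-th symbol of a string u is u[i].

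The target is a nonempty pattern π\*, and n = |π\*|. The learner receives some w ∈ L(π\*) and may ask whether u ∈ L(π\*), at a cost of |u| steps. It *exactly identifies* π\* if it halts with a pattern of the class under consideration whose language is L(π\*).

Deleting the erasing variables from π leaves its *frame* r. Thus

π = π₀ r[1] π₁ ⋯ r[m] π_m, with π_i ∈ Y\*.

We call π_i the i-th *block*. A letter a is *free for block i* if each of r[i] and r[i+1], when it exists, is a letter different from a. It is *free for an erasing variable* if it is free for every block containing that variable.

**Definition 1.** Let k ≥ 1, 0 ≤ ℓ ≤ k and f ∈ {2,3}. The class Π_f(k,ℓ) consists of the patterns in which every variable occurs at most k times, and every erasing variable occurs at most ℓ times and has at least f free letters.

For every alphabet, kμΠ ⊆ Π₃(k,ℓ), and the nonempty patterns of Π₃(k,0) are exactly those of kμΠ. The blocks containing one erasing variable have at most 2ℓ neighbours. Hence, if |Σ| ≥ 2ℓ+f, the condition on free letters says only that no erasing variable is adjacent to a non-erasing one.

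Multiplicative constants in O(·) may depend on k, ℓ and |Σ|.

## 3 Learning a pattern of bounded length from one positive example using membership queries

Throughout this section π\* ∈ Π₂(k,ℓ). The learner first finds the frame, and then fills in the blocks.

**Lemma 1** (after [8]). The frame r of π\*, up to renaming, and a string s ∈ L(π\*) of length |r| can be found with at most |w|^{k+1} + n^k queries in O(|w|^{k+2}) time.

*Proof.* Suppose that w = h(π\*) and |w| > |r|. Then some erasing variable has a nonempty value, or some non-erasing variable has a value of length at least two. Removing one letter of that value deletes between 1 and k positions of w and gives a positive example.

So we try all deletions of between 1 and k positions, and restart with the shorter string after each positive answer. There are at most |w| passes over nonempty strings, each with at most |w|^k queries. The final string s has length |r|.

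The positive examples of this length are the strings obtained from r by replacing its variables by letters. Fix a permutation of Σ without fixed points. Applying it to s at a set S of positions gives a positive example exactly when S is a union of occurrence sets of variables of r. Testing the at most n^k nonempty sets of size at most k reveals the minimal such sets, and hence r. ∎

If ℓ = 0, the learner is finished. So let ℓ ≥ 1. **In the rest of the construction, all patterns have frame r, and "variable" means "erasing variable".**

A *morphism* is a homomorphism that fixes Σ ∪ X and maps Y into Y\*. We write τ ⪯ π if τ = φ(π) for some morphism φ. This relation is transitive and implies L(τ) ⊆ L(π). A *projection* of π is obtained by deleting all occurrences of some variables.

We first show how one membership query can decide whether τ ⪯ π\*. A string u = u₀ s[1] u₁ ⋯ s[m] u_m is *clean*, with blocks u_i, if all letters of u_i are free for block i.

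**Lemma 2.** If u is clean and h(π) = u for a substitution h, then h(π_i) = u_i for all i.

*Proof.* Let p_i be the position of the displayed s[i]. Suppose that the image of some r[i] ends to the right of p_i, and take the largest such i. If i < m, the image of r[i+1] is nonempty and ends no later than p_{i+1}. So in every case the image of r[i] ends inside u_i.

Then u_i is nonempty, so block i has a free letter. Thus r[i] is a letter, and it occurs in u_i. This contradicts cleanness. Symmetrically, the image of r[i] does not begin to the left of p_i. Hence it occupies exactly position p_i. ∎

Call τ *codable* if each variable y of τ has two distinct free letters a_y, b_y. An *N-code* c assigns to each y a product c(y) of N *tokens* a_y b_y^p a_y. The exponents are 3, 4, 5, …, with a different exponent for each token of each variable. Replacing each y by c(y), and the frame by s, gives a clean string c(τ) ∈ L(τ).

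In a product of tokens, the outer letters form runs of length at most two. Therefore:

(∗) In a product of tokens, every factor ab^pa with a ≠ b and p ≥ 3 is one of the tokens of the product, in its own place.

**Lemma 3.** Let c be an N-code of τ, where N ≥ n. Then c(τ) ∈ L(π\*) if and only if τ ⪯ π\*.

*Proof.* If τ ⪯ π\*, then c(τ) ∈ L(τ) ⊆ L(π\*). Conversely, let h(π\*) = c(τ). There are fewer than N boundaries between images of consecutive symbols of π\*, and each cuts at most one copy of a token. So for every y we can choose a token of c(y) none of whose copies is cut.

For a variable z of π\*, let φ(z) list the occurrences of chosen tokens in h(z), with the token of y written as y. Lemma 2 and (∗) give φ(π\*) = τ. ∎

We call such a query a *test* of τ.

**Definition 2.** If τ is a projection of ρ, then ρ is an *extension* of τ. The variables of τ are *old*, and the other variables of ρ are *new*. The extension is *trivial* if ρ = g(τ) for a morphism with g(y) = α_y y β_y, where α_y and β_y are strings of new variables. For a set B of new variables, the notation |_B means that the new variables outside B are deleted.

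**Lemma 4.** An extension ρ of τ is trivial if and only if ρ|_B is trivial for every B with |B| ≤ 4. Triviality is decidable in polynomial time.

*Proof.* A *gap* of τ is a place between two consecutive symbols or at an end. Each gap gives an equation βα = γ, where γ is the string of new variables that ρ has there. The unknown β is β_y if the left neighbour is a variable y. Otherwise it is a separate unknown that is required to be empty. The unknown α is defined likewise from the right neighbour.

The extension is trivial exactly when this system is solvable. The system for ρ|_B is obtained by replacing each γ by γ|_B.

Regard the unknowns as vertices and the equations as edges. It suffices to treat one connected component. Fix an equation β₀α₀ = γ₀ in it. The value of β₀ determines all other values by cancellation, so trying all prefixes of γ₀ decides solvability.

A solution projects to a solution for every B, which proves "only if". For the converse, let I_B be the set of i ∈ {0,…,|γ₀|} such that the component has a solution for B in which β₀ = (γ₀[1]⋯γ₀[i])|_B.

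*The set I_B is an interval.* Compare two solutions for B in which β₀ has the values β and βv. In any equation, the left unknown gains the suffix v exactly when the right unknown loses the prefix v. By connectivity, this happens throughout the component. If some unknown is required to be empty, then v = ε. Otherwise, moving any prefix of v in place of v also gives a solution. This covers all intermediate indices.

For |B|, |B′| ≤ 2, the hypothesis gives I_B ∩ I_{B′} ⊇ I_{B∪B′} ≠ ∅. Finitely many pairwise intersecting intervals have a common point. So some i lies in I_B for all B with |B| ≤ 2. Fix the corresponding solutions.

We use an elementary fact. If u|_B is a prefix of v|_B whenever |B| ≤ 2, then u is a prefix of v. Indeed, otherwise project onto the two symbols at the first mismatch, or onto a surplus symbol of u. The same holds for suffixes and for equality.

Put β₀ = γ₀[1]⋯γ₀[i]. We assign the other unknowns along a spanning tree, maintaining that each assigned value projects to its value in every fixed solution. Suppose that in βα = γ only β is assigned. By the fact, β is a prefix of γ. Let α be the remainder; it has the required projections. The case in which only α is assigned is symmetric.

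At the end, all equations and emptiness requirements hold in every projection onto at most two symbols. Hence they hold. ∎

**Example 1.** The number four cannot be lowered. Let 0 be a letter, and let z₁,…,z₄ be the new variables of

y₁ z₁z₂z₃z₄ y₃ 0 y₁ z₂z₁z₃z₄ y₄ 0 y₂ z₁z₂z₄z₃ y₃ 0 y₂ z₂z₁z₄z₃ y₄.

The two strings inserted after y₁ begin differently, and the two inserted before y₃ end differently. So the extension is nontrivial. After deleting z₁ or z₂, each inserted string depends only on its left neighbour. After deleting z₃ or z₄, it depends only on its right neighbour.

Next we need a measure of progress. Let τ ⪯ π\*. A variable of τ is *splittable* if giving a fresh name to some nonempty proper subset of its occurrences produces a pattern ⪯ π\*. An ordered pair (y,z) of distinct variables is a pair of *twins* if every y is immediately followed by z, and every z is immediately preceded by y. We call τ *reduced* if τ ⪯ π\* and it has neither splittable variables nor twins.

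**Lemma 5.** Up to renaming, every reduced pattern is a projection of π\*.

*Proof.* Let φ(π\*) = τ, and list φ(z) once for each variable z of π\*. Each variable of τ appears exactly once in this list, because renaming one of two appearances would split it. If some φ(z) had length at least two, its first two symbols would be twins. So φ deletes some variables and renames the others injectively. ∎

**Lemma 6.** Let τ be reduced, and let ρ ⪯ π\* be a codable nontrivial extension of τ. With O(|ρ|^ℓ) tests one can compute a reduced pattern that has more variables than τ.

*Proof.* Initially all occurrences of new variables are *unfinished*. Take an unfinished occurrence o, say of z. Find a smallest set S of occurrences of z, with o ∈ S, such that giving S a fresh name produces a pattern ⪯ π\*. Rename S, declare it finished, and repeat.

Such a set exists with |S| ≤ ℓ. Indeed, if φ maps π\* to the current pattern, then o comes from one position of some φ(z′). Renaming that position affects at most ℓ occurrences. Thus each of the at most |ρ| steps needs O(|ρ|^{ℓ−1}) tests. All tested patterns are codable.

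Let ρ′ be the result. It is a nontrivial extension of τ, since ρ is recovered from it by identifying new variables. No old variable is splittable in ρ′, since deleting the new variables would give a split in τ.

Suppose that a finished set S could be split into S′ and S″, with o ∈ S′. Undo the later renamings and give S″ its former name. This shows that S′ could have been chosen in place of S, contrary to minimality. So ρ′ has no splittable variable.

The twin relation partitions the variables of ρ′ into maximal chains, and every block is a product of whole chains. A chain contains at most one old variable, since two successive old variables of a chain would be twins in τ. Keep one variable of each chain, the old one if there is one, and delete the others. Call the result τ′. Then τ′ ⪯ π\*.

By maximality of the chains, τ′ has no twins. A split in τ′ would give a split in ρ′ after restoring the chains. Hence τ′ is reduced. Finally, τ′ extends τ, and ρ′ is a trivial extension of τ′ but not of τ. So τ′ has more variables than τ. ∎

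Let E(τ) be the set of codable nontrivial extensions of τ by at most four new variables, each occurring at most ℓ times. Up to renaming, it has O((|τ|+1)^{4ℓ}) members. Figure 1 shows the resulting procedure.

```
Procedure Grow(N)        /* all tests use N-codes */
  τ := r;
  while (the test of some ρ in E(τ) is positive) do
      τ := the pattern computed from τ and ρ by Lemma 6;
  return τ;
```
Figure 1: Procedure Grow

**Lemma 7.** If N ≥ n, then Grow(N) returns a pattern τ of which π\* is, up to renaming, a trivial extension. In particular, L(τ) = L(π\*). The running time is O(N^{Cℓ}) for an absolute constant C.

*Proof.* The tests are correct by Lemma 3. The frame r is reduced. By Lemmas 5 and 6, τ remains a reduced projection of π\* and gains a variable in each iteration. So there are at most n iterations, each with O(N^{4ℓ}) queries of length O(N⁴).

If π\* were a nontrivial extension of the final τ, Lemma 4 would give a nontrivial π\*|_B with |B| ≤ 4. This pattern belongs to E(τ) and its test is positive, a contradiction. ∎

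## 4 Learning without a bound on the length

If N < n, a test may be positive although τ ⋠ π\*. We therefore construct a check whose acceptance is reliable however long the target is. In this section π\* ∈ Π₃(k,ℓ).

A pattern τ is *rigid* if every morphism ψ with ψ(τ) = τ fixes all variables of τ.

**Lemma 8.** Every pattern τ has a rigid projection τ° with τ ⪯ τ°, and hence with L(τ°) = L(τ).

*Proof.* Take a shortest projection τ° with τ ⪯ τ°, and let ψ(τ°) = τ°. If ψ erased a variable, deleting that variable would give a shorter such projection. So ψ erases nothing. Comparing lengths shows that it maps each variable to one symbol, which must be that variable. ∎

Let τ ∈ Π₃(k,ℓ) be a hypothesis. Put t = |τ| and M = t + 20ℓ + 1. For each letter d, fix a 2M-code c_d of τ whose tokens do not contain d. This is where the third free letter is used. Let c be any one of these codes. The *centre* of a code word is the last letter of its M-th token.

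We use two kinds of queries.

* **Witnesses.** For each variable y of τ, choose a letter d free for y. The *witness* v_y is obtained from c_d(τ) by inserting d after the centre of every copy of c_d(y).
* **Probes.** For each i ∈ {1,2,3,4} and each pair of distinct letters a, b, fix a *marker of type i*. This is a product of M tokens ab^pa, formed with the next unused exponents. A *probe* is constructed by choosing one marker of each type and inserting at most ℓ copies of each into c(τ). A marker may be inserted anywhere in a block for which its two letters are free, but not inside another marker.

Witnesses and probes are clean. The *shadow* of a probe is read from its construction, from left to right. We write r[j] for the displayed s[j], y for each centre of a copy of c(y), and a new variable z_i for each marker of type i. The shadow is an extension of τ.

```
Procedure Verify(τ)
  if (c(τ) or some witness is negative) then reject;
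  if (some probe with a nontrivial shadow is positive) then reject;
  accept;
```
Figure 2: Procedure Verify

Since |c(τ)| = O((t+1)⁴), there are O((t+1)^{16ℓ}) queries, each of length O((t+1)⁴).

Let τ° be a rigid projection of τ, let v be a witness or a probe, and suppose that g(τ°) = v for a substitution g. A token of the code, or of an inserted marker, is *intact* if:

1. no copy of it is broken by an insertion;
2. it has no occurrence in the blocks of v other than its copies;
3. each copy lies within the image of a single symbol of τ°.

**Lemma 9.** In this situation, each half of each code word and each inserted marker contains an intact token. For each variable y of τ°, the image of the j-th occurrence of y contains all intact tokens of the j-th copy of its code word. It therefore contains the centre of that copy and the letter after it.

*Proof.* There are at most 4ℓ insertions, and each breaks at most one copy of a token.

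By (∗), an additional occurrence of a token must cross one of the at most 8ℓ ends of inserted strings. The middle run of such an occurrence contains one of the two positions next to that end, and this run determines the occurrence. So there are at most 16ℓ additional occurrences.

Finally, at most t copies are cut by boundaries between images. Hence fewer than M tokens fail to be intact, which proves the first claim.

Choose any intact token from the code word of each variable of τ°. As in Lemma 3, listing the chosen tokens in each g(y) defines a morphism ψ with ψ(τ°) = τ°. By rigidity, the token chosen for y occurs once in g(y) and in the value of no other variable. Thus its j-th copy lies in the image of the j-th occurrence of y. Since the choice was arbitrary, the second claim follows. ∎

**Lemma 10.** If τ is rigid and L(τ) = L(π\*), then Verify(τ) accepts.

*Proof.* The string c(τ) and the witnesses belong to L(τ). Let v = g(τ) be a positive probe. We show that its shadow is trivial, using Lemma 9 with τ° = τ.

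Fix y, and take intact tokens T and T′ from the two halves of c(y). Each occurs once in g(y). So the part of v from T to T′ is the same factor of g(y) at every occurrence of y.

The markers inserted between T and T′ lie wholly in this factor, and their intact tokens determine their positions in it. Thus they occupy the same positions at every occurrence of y. It follows that the centre also has the same position in g(y) at every occurrence.

Choose one intact token from each inserted marker. Let α_y and β_y list the chosen tokens in g(y) before and after the centre, writing z_i for type i. Every copy of a chosen token lies in the image of a variable, and every centre lies in the image of its own variable. Therefore y ↦ α_y y β_y maps τ to the shadow. ∎

**Lemma 11.** If Verify(τ) accepts, then L(τ) = L(π\*).

*Proof.* We first prove π\* ⪯ τ. Rename variables so that the two patterns share none, and let h(π\*) = c(τ).

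Apply to π\* the map that sends the frame to s and each variable z to h(z)z. By Lemma 2, the result is c(τ) with the variables of π\* inserted into its blocks. Read off the frame, the centres and the inserted variables, as for a shadow. This gives an extension ρ of τ. Deleting its old variables leaves π\*, so π\* ⪯ ρ.

Let B be a set of at most four variables of π\*. To each z ∈ B assign a marker of its own type, over two letters free for z, and append that marker to h(z). The image of π\* under this substitution is a positive probe whose shadow is ρ|_B, up to renaming. Since Verify accepts, ρ|_B is trivial. By Lemma 4, ρ is trivial. Hence π\* ⪯ ρ ⪯ τ.

For the other direction, take τ° from Lemma 8. Then π\* = φ(τ°) for some morphism φ. Let y be a variable of τ°, and let d be the letter inserted into v_y. Since v_y is positive, v_y = h_y(π\*) for some substitution h_y. Put g = h_y∘φ, so that g(τ°) = v_y.

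By Lemma 9, g(y) contains d. The blocks of v_y contain exactly one d for each occurrence of y. By Lemma 2, d therefore appears exactly once in the list of all g(y′), where y′ ranges over the variables of τ°.

Let ŷ be the variable in φ(y) whose value under h_y contains d. Then ŷ appears exactly once in the list of all φ(y′). Consequently, the morphism that sends each ŷ to y and erases all other variables maps π\* to τ°. Thus τ ⪯ τ° ⪯ π\*. ∎

We can now state the main result.

**Theorem 1.** Fix Σ with |Σ| ≥ 2, k ≥ 1 and 0 ≤ ℓ ≤ k. There is an algorithm that exactly identifies every π\* ∈ Π₃(k,ℓ) from any one positive example w, without a bound on n = |π\*|. It uses at most

|w|^{k+1} + n^k + O(n^{Cℓ})

membership queries and O(|w|^{k+2} + n^{Cℓ}) time, where C is an absolute constant. For ℓ = 0, the terms containing C are absent.

*Proof.* Apply Lemma 1, and output r if ℓ = 0.

Otherwise, for N = 1, 2, 4, …, run Grow(N). Abandon the run if a step cannot be carried out or if it exceeds the time bound of Lemma 7. If it returns a pattern τ ∈ Π₃(k,ℓ) with |τ| ≤ N, and Verify(τ) accepts, output τ. By Lemma 11, any output is correct.

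For termination, Lemma 8 lets us assume that π\* is rigid. Indeed, passing to the projection given there preserves the language and the class, and does not increase the length.

When N ≥ n, Lemma 7 shows that π\* is a trivial extension of the returned τ. Deleting the new variables and then applying the morphism of this trivial extension maps π\* to itself. By rigidity, there are no new variables. So τ equals π\* up to renaming, and Lemma 10 shows that it is accepted.

The algorithm therefore stops with N < 2n. Summing the costs of Grow and Verify gives the bounds. ∎

**Corollary 1.** Fix k and Σ with |Σ| ≥ 2k+3. The erasing patterns with at most k occurrences of each variable are exactly identifiable in polynomial time from one positive example and membership queries. Each such pattern of length n is distinguished from all other languages of this class by O(n^{Ck}) labelled examples, for an absolute constant C.

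*Proof.* The class is contained in Π₃(k,k). For the second claim, run the algorithm on the shortest positive example. Any language of the class that contains this example and agrees with all the answers produces the same run, and hence is the same language. ∎

**Corollary 2.** Fix k and Σ with |Σ| ≥ 3. The erasing patterns without constants and with at most k occurrences of each variable are exactly identifiable in polynomial time from membership queries alone.

*Proof.* Every letter is free, and ε is a positive example. ∎

## 5 Reducing the number of membership queries

Suppose that a bound N ≥ n is known. For instance, N = |w| will do if no variable was erased in forming w, as is the case in [8]. Then Verify is unnecessary. We can also replace E(τ) by a much smaller family, by placing three of the four new variables at many positions at once.

We use universal sets [9]. For fixed q and t ≥ max(q,2), one can construct in polynomial time O(log t) vectors in {0,1}^t that take all 2^q values on every set of q coordinates. By binary encoding, the same holds with any fixed finite set in place of {0,1}.

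**Theorem 2.** Fix Σ with |Σ| ≥ 2 and 1 ≤ ℓ ≤ k. Given one positive example w and a number N ≥ n, every π\* ∈ Π₂(k,ℓ) is exactly identifiable with

|w|^{k+1} + n^k + O(n^{ℓ+1} log(n+1))

membership queries, in time polynomial in |w| and N.

*Proof.* Let τ be the current pattern of Grow, and put q = 8ℓ(2ℓ+1). A *decoration* is a pair (α,β) of strings over {z₁,z₂,z₃} with |αβ| ≤ 3ℓ. Take O(log(n+1)) assignments of decorations to the variables of τ, such that every assignment to at most q variables is extended by one of them.

For each of these assignments, and each choice of two distinct letters for each of z₁, z₂, z₃, define a morphism g as follows. Suppose that y has the decoration (α,β). Put g(y) = αyβ if the letters chosen for the variables in αβ are all free for y, and put g(y) = y otherwise.

Insert at most ℓ occurrences of z₄ into g(τ) in every possible way. Let E′(τ) consist of the results that are codable nontrivial extensions of τ. It has O(n^ℓ log(n+1)) members, each of length O(n).

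We claim that if π\* is a nontrivial extension of τ, then some member of E′(τ) is ⪯ π\*. Given the claim, the proof of Lemma 7 applies with E′ in place of E. Each iteration needs O(n^ℓ log(n+1)) queries, including those of Lemma 6, and the theorem follows.

To prove the claim, choose a minimal B for which ρ = π\*|_B is nontrivial. By Lemma 4 we may name the variables so that z₄ ∈ B ⊆ {z₁,…,z₄}. By minimality, deleting z₄ from ρ leaves a trivial extension g₀(τ).

Let D₁ be the set of old variables that are next to a gap which is nonempty in ρ. Let D consist of D₁ and all variables adjacent in τ to a member of D₁. Then |D₁| ≤ 8ℓ and |D| ≤ q, and g₀ fixes every variable outside D₁.

For each z_i ∈ B with i ≤ 3, choose two letters free for it in π\*. If z_i occurs in g₀(y), it occurs in every block that contains y, so these letters are free for y. Hence one of our morphisms g agrees with g₀ on D.

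In ρ, replace each old variable y ∉ D by g(y), and call the result ρ′. Then ρ′ ⪯ ρ ⪯ π\*. Moreover, ρ′ is codable and is obtained from g(τ) by at most ℓ insertions of z₄.

It remains to show that ρ′ is nontrivial. Every gap next to a member of D₁ has the same content in ρ and ρ′, and so does every gap that is nonempty in ρ. Suppose that the equations of Lemma 4 for ρ′ had a solution. Keep α_y and β_y for y ∈ D₁, and set all other unknowns to ε.

For a gap that is nonempty in ρ, neither the equation nor the values of its unknowns have changed. For a gap that is empty in ρ, any retained unknown was already empty, since in that case the gap is also empty in ρ′. So the equations for ρ are satisfied, a contradiction. ∎

## 6 Limits of learning with erasing variables

The following observations explain the assumptions of Theorem 1. Part (b) is a consequence of Gao's result, and part (c) uses Angluin's adversary argument [2].

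**Proposition 1.** Consider learners that receive one positive example and ask membership queries.

(a) Let |Σ| ≥ 5. If erasing and non-erasing variables may be adjacent, no learner without a length bound identifies all patterns with at most three occurrences of each variable, even among patterns without constants.

(b) If |Σ| = 2, no learner without a length bound identifies Π₂(4,4).

(c) If |Σ| ≥ 4 and 1 ≤ ℓ ≤ k, identifying Π₃(k,ℓ) requires Ω(n^{ℓ−1}) queries in the worst case, even if n is known and |w| ≤ n.

*Proof.* (a) Let z₀ be non-erasing and all other variables erasing. The language K = L(y₀z₀z₀y₁) consists of the strings that contain a nonempty square. Put

ρ_q = y₀ (z₀z₁z₀) y₁ (z₁z₂z₁) y₂ ⋯ (z_{q−1}z_q z_{q−1}) y_q.

Clearly K ⊆ L(ρ_q). If a substitution erases some z_i, take the least such i. Then the value of z_{i−1} forms a nonempty square. So every string of L(ρ_q) ∖ K has length at least 3q.

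Such a string exists. Replace z_i by the letter i mod 2, and replace y₀,…,y_q by the successive letters of a square-free string over three other letters [14]. A square containing one of those three letters would project to a square in that string. Any other square would lie within 010 or 101, which is impossible.

A learner for K, started on the example 00, asks finitely many queries. For large q it receives the same answers from L(ρ_q), and so it fails on that language.

(b) By [4, Theorem 21], over two letters no finite set of labelled examples distinguishes y₁²y₂²y₃² from all inequivalent constant-free erasing patterns with at most four occurrences of each variable. All these patterns lie in Π₂(4,4). A halting run of a correct learner would supply such a set.

(c) Let m = n − ℓ. Consider the patterns 0^{i₀} y 0^{i₁} ⋯ y 0^{i_ℓ}, where y is erasing and i₀ + ⋯ + i_ℓ = m. They define Θ(n^ℓ) distinct languages. All contain 0^m, and all agree on the strings in 0\*.

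A string u containing another letter belongs to at most m+1 of these languages. Indeed, u and i₀ determine the value of y, and the letters other than 0 then locate all its copies. Answering "no" to every such query therefore eliminates at most m+1 candidates at a time. ∎

## 7 Conclusion

For fixed k, the theorem of Matsumoto and Shinohara extends to patterns with erasing variables, provided that each of them has three free letters. Two free letters suffice when a bound on the length is known. Table 1 lists the query bounds, where the example has length m, the target has length n, and C is an absolute constant.

| Class, with at most k occurrences of each variable | Alphabet size | Length bound given | Membership queries |
|---|---|---|---|
| kμΠ [8] | ≥ 2 | no | m^{k+1} + n^k |
| Π₃(k,ℓ), which contains kμΠ | ≥ 2 | no | m^{k+1} + n^k + O(n^{Cℓ}) |
| Π₂(k,ℓ), ℓ ≥ 1 | ≥ 2 | yes | m^{k+1} + n^k + O(n^{ℓ+1} log n) |
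| all erasing patterns | ≥ 2k+3 | no | m^{k+1} + O(n^{Ck}) |
| all erasing patterns | ≥ 2k+2 | yes | m^{k+1} + O(n^{k+1} log n) |

Table 1: Summary of the results in Sections 4 and 5

We have not determined whether the exponent Cℓ can be replaced by ℓ + O(1) when no length bound is given. Nor have we determined the least alphabet size for which Corollary 1 holds.
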